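# How Many Shots Does It Take to Compare Many Programs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Jain, Stephan and Zeugmann call a class of recursively enumerable languages *n-shot comparable* if the equality of two members, given by indices, can be decided in the limit with at most $n$ guesses. This paper asks how many guesses it then takes to sort $k$ indices into groups of equivalent ones. Comparing all pairs gives a bound quadratic in $k$. We show that $1+rk\log_2k$ guesses suffice if $n=2r+1$, and that $1+rk\log_2k+2k-2\sqrt k$ suffice if $n=2r+2$. The first bound is attained whenever $k$ is a power of $2$, and the second whenever $k$ is a power of $4$.

We also determine what sorting with few guesses implies for learning from text. For every $k\ge2$, an indexed family is finitely learnable if $k$ indices can be sorted with $\lfloor k/2\rfloor$ guesses, conservatively learnable if $k$ guesses suffice, and explanatorily learnable if $2k-1$ suffice. None of these three numbers can be increased.

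## 1. Introduction

Inductive inference studies algorithms that reach a correct answer after finitely many revisions. In the model of Gold [7], the algorithm reads the elements of a language and has to find a grammar for it. A related line of research supplies a grammar as input and asks for a standard grammar of the same language (see Freivald and Wiehagen [5] and Jain and Sharma [9]). Gao, Jain, Stephan and Zeugmann [6] added *comparators*, which test two grammars for equivalence, and *verifiers*, which test a grammar against a text. They measured these devices by their number of guesses, or *shots*, and determined to a large extent which bounds imply learnability.

A learner often holds more than two hypotheses. Suppose that any two grammars for members of a class can be compared with $n$ shots. How many shots are needed to find all equivalences among $k$ grammars? We call a device for this task a *$k$-sorter*.

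Running the comparator on all pairs takes at most $1+(n-1)\binom k2$ shots. With an $n$-shot standardiser in place of the comparator, $1+(n-1)k$ shots suffice. We show that for every $n\ge3$ the answer lies strictly between these orders of growth, at $k\log k$. Table 1 gives the bounds. They hold for all $k\ge 2$, and they are always within $O(nk)$ of the optimum.

| Given | Shots sufficient for $k$ indices | Exactly optimal for |
|---|---|---|
| $n$-shot standardiser | $1+(n-1)k$ (Prop 1) | all $k$ |
| 2-shot comparator or verifier | $1+\lfloor 2k-2\sqrt k\rfloor$ (Thm 4) | all $k$ |
| $(2r+1)$-shot comparator or verifier | $1+rk\log_2 k$ (Thm 4) | powers of 2 |
| $(2r+2)$-shot comparator or verifier | $1+rk\log_2 k+2k-2\sqrt k$ (Thm 4) | powers of 4 |

*Table 1: The cost of sorting*

The closest earlier work is [6], which treats $k=2$. For indexed families it shows that comparators with one, two and three shots yield finite, conservative and explanatory learners, respectively, whereas four shots do not even guarantee behaviourally correct learning. We prove that for arbitrary $k$ the numbers $1,2,3,4$ become $\lfloor k/2\rfloor,\ k,\ 2k-1,\ 2k$. Sorting by equivalence tests has also been studied in algorithmics (see Devanny, Goodrich and Jetviroj [4]). There the answers are final and one counts tests or rounds, whereas we count revisions.

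Several ingredients come from elsewhere. Lemma 1 follows the idea of Hoyrup and Rojas [8] that a program can often be replaced by an enumeration together with a bound on a program. The rounds in Proposition 2 follow the familiar hypercube scheme for gossiping without duplicate transmissions (see Seress [12] for that problem). Inequality (1) is a form of the fact that distinct partitions of $k$ points have variation of information at least $2/k$ (see Meilă [10]).

Sections 2 and 3 fix the notation and the models. Section 4 contains the results and their proofs, and Section 5 lists some remaining questions.

## 2. Preliminaries

For recursion theory we refer to Rogers [11]. Let $W_0,W_1,\ldots$ be an acceptable numbering of the recursively enumerable (r.e.) subsets of $\mathbb N$, and let $W_{e,t}$ be the finite part of $W_e$ enumerated in $t$ steps. We write $K$ for the halting problem and $\langle\cdot,\cdot\rangle$ for a pairing function. A class $\{L_0,L_1,\ldots\}$ is an *r.e. class* if the relation $x\in L_i$ is r.e., and an *indexed family* if this relation is recursive.

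We put $[k]=\{1,\ldots,k\}$ and always assume $k\ge2$. The block of $i$ in a partition $P$ is $P(i)$. A partition is *discrete* if all its blocks are singletons. Logarithms are to base 2. For the Shannon entropy $H$ we use the chain rule and the fact that a random variable with at most $N$ values has entropy at most $\log N$.

A *guessing procedure* is an algorithm that outputs a finite or infinite sequence of guesses. It *converges* to $\alpha$ if it guesses $\alpha$ at some point and nothing else afterwards. Its number of *shots* is the length of the sequence after immediate repetitions have been deleted. Thus the symbol "?" of [6] corresponds to giving no output.

## 3. Learnability

A *text* for $L$ is an infinite sequence of numbers and pause symbols in which exactly the numbers in $L$ occur. A *learner* is a recursive map from finite initial segments of texts to indices or "?".

**Definition 1.** A learner learns a class $\mathcal L$

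1. *behaviourally correctly* (BC) if, on every text for any $L\in\mathcal L$, almost all its outputs are indices of $L$;
2. *explanatorily* (Ex) if, in addition, almost all these outputs are equal;
3. *conservatively* (ConsvEx) if it Ex learns $\mathcal L$ and replaces an index $e$ by another one only after seeing a number outside $W_e$;
4. *finitely* (Fin) if it Ex learns $\mathcal L$ and keeps the first index that it outputs.

A *tell-tale* for $L\in\mathcal L$ is a finite set $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$. An indexed family $\{L_0,L_1,\ldots\}$ is Ex learnable iff a tell-tale for $L_i$ can be enumerated uniformly in $i$ (Angluin [1]). Every member of a BC learnable class has a tell-tale (see [1, 2]).

The first three of the following notions are taken from [6].

**Definition 2.** In each item, the inputs range over indices and texts of members of $\mathcal L$. A guessing procedure is

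1. a *comparator* for $\mathcal L$ if on $(d,e)$ it converges to "yes" when $W_d=W_e$, and to "no" otherwise;
2. a *verifier* for $\mathcal L$ if it does the same when the second language is given by a text;
3. a *standardiser* for $\mathcal L$ if on $e$ it converges to an index of $W_e$ that depends only on the set $W_e$;
4. a *$k$-sorter* for $\mathcal L$ if on $(e_1,\ldots,e_k)$ it converges to the partition of $[k]$ in which $i$ and $j$ share a block iff $W_{e_i}=W_{e_j}$.

It is *$n$-shot* if it uses at most $n$ shots on all such inputs. Let $S(n,k)$ be the least $s$ such that every class with an $n$-shot comparator has an $s$-shot $k$-sorter.

A 2-sorter is just a comparator. An $n$-shot verifier yields an $n$-shot comparator, since a text can be computed from an index.

## 4. Comparability, Sortability, Learnability

The following argument will be used repeatedly. By the recursion theorem with parameters, one can uniformly construct tuples of indices whose enumerations observe a given guessing procedure running on those very indices. An index *copies* $L$ if it enumerates the elements of $L$ step by step. It may start doing so only if all that it has enumerated before lies in $L$.

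> (∗) Suppose that all indices copy members of $\mathcal L$ while waiting for a sorter for $\mathcal L$ to guess the partition given by these members. Suppose also that this partition differs from the guess that ended the previous wait, if any. Then the partition is guessed after that previous guess, and the wait ends.

Indeed, otherwise the copying would go on forever, and the sorter would fail on indices of members of $\mathcal L$.

**Example 1.** If $\mathcal L$ contains a chain $A_1\subsetneq\cdots\subsetneq A_n$, then every $k$-sorter for $\mathcal L$ needs at least $1+(n-1)k$ shots. Let all $k$ indices start by copying $A_1$. Move them one at a time to $A_2$, then one at a time to $A_3$, and so on. Wait for the correct guess at the start and after each move. Every move changes the partition, so (∗) applies.

**Proposition 1.** *A class with an $n$-shot standardiser has a $(1+(n-1)k)$-shot $k$-sorter, and this bound is optimal.*

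*Proof.* Wait until the standardiser has made a guess on every input, and from then on group the inputs by its current guesses. These change at most $(n-1)k$ times in total. For optimality, apply Example 1 to $\{[1],[2],\ldots,[n]\}$, which has an $n$-shot standardiser. ∎

For comparators, the role of chains is taken by the following finite objects.

**Definition 3.** Let $\Pi=(P_1,\ldots,P_s)$ be a sequence of partitions of $[k]$. Its *nodes* in *layer* $t$ are the pairs $(t,B)$ with $B\in P_t$. There is an *edge* from $(t,B)$ to $(t+1,B')$ iff $B\cap B'\ne\emptyset$. A *walk* is a directed path, possibly a single node. The *track* of $i\in[k]$ is the walk through the nodes $(t,P_t(i))$ for $t=1,\ldots,s$.

Two walks over the same layers *separate* at a step if their nodes are equal before it and different after it. They *meet* at a step if their nodes are different before it and equal after it. Both events are called *switches*.

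The sequence $\Pi$ is *$n$-admissible* if $P_t\neq P_{t+1}$ for all $t<s$ and any two walks have at most $n-1$ switches. Let $\lambda(n,k)$ be the greatest length of such a sequence.

Every node and every edge lies on a track. Each step is a switch for some pair of tracks, so $\lambda(n,k)$ is finite. Note that a walk may pass from one track to another inside a block.

**Example 2.** The sequence
$$12|34,\qquad 1|2|34,\qquad 1|2|3|4,\qquad 13|2|4,\qquad 13|24$$
is 2-admissible. Walks can separate only in the first two steps and meet only in the last two, and walks that have separated end in different blocks.

Our first goal is to show that $S(n,k)=\lambda(n,k)$. A comparator may inspect the code of its inputs, so we first replace its guesses by information about finite subsets of the languages. A *certificate* is a tuple $(D,E,\alpha,\ell)$ consisting of two finite sets, an *answer* $\alpha\in\{\text{yes},\text{no}\}$ and a *level* $\ell\in[n]$. It *fits* $(X,Y)$ if $D\subseteq X$ and $E\subseteq Y$.

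**Lemma 1.** *Let $\mathcal L$ have an $n$-shot comparator. From indices of $X_1,\ldots,X_k\in\mathcal L$ one can effectively enumerate a finite set $C$ of certificates with the following property. For all $i,j\in[k]$, some member of $C$ fits $(X_i,X_j)$, and all fitting members of maximal level correctly answer whether $X_i=X_j$.*

*Proof.* A *route* is a sequence $w=((i_\ell,j_\ell,\alpha_\ell))_{\ell=1}^{n+1}$ with $i_\ell,j_\ell\in[k]$ and alternating answers $\alpha_\ell$. There are finitely many routes. For each of them the recursion theorem provides indices $u_w,v_w$ that go through phases $\ell=1,\ldots,n+1$.

In phase $\ell$, they first wait until the sets they have enumerated are seen to lie in $X_{i_\ell}$ and $X_{j_\ell}$, respectively. Then they copy these two languages until the comparator on $(u_w,v_w)$ guesses $\alpha_\ell$, later than the guess that ended the previous phase. This ends phase $\ell$. Should phase $n+1$ end, they continue copying forever. In fact phase $n+1$ never ends, since the comparator would then use $n+1$ shots on indices of members of $\mathcal L$.

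Let $z$ be a prefix of a route, of length $\ell\ge1$. Call $z$ *complete* if phase $\ell$ ends for all routes extending $z$. This is an r.e. condition, and it implies $\ell\le n$. For each complete $z$, put $(D_z,E_z,\alpha_\ell,\ell)$ into $C$. Here $D_z$ is the union, over all $w$ extending $z$, of the sets enumerated by $u_w$ up to the end of phase $\ell$. The set $E_z$ is defined likewise from the $v_w$.

Fix $i,j$, and let $\alpha$ be the correct answer for $(X_i,X_j)$. Let $z$ be either the empty prefix or a complete prefix whose certificate fits $(X_i,X_j)$ and has the wrong answer. Let $z'$ be $z$ followed by $(i,j,\alpha)$. For every route extending $z'$, the first wait of phase $|z'|$ ends by the choice of $z$, and the second ends by (∗). So $z'$ is complete, and its certificate fits $(X_i,X_j)$. Hence a fitting certificate exists, and no wrong one has maximal level. ∎

**Theorem 1.** *Every class with an $n$-shot comparator has a $\lambda(n,k)$-shot $k$-sorter.*

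*Proof.* Let $X_i=W_{e_i}\in\mathcal L$ for $i\in[k]$. Let $C_\tau$ be the part of the set $C$ from Lemma 1 that is enumerated in $\tau$ steps. Call a tuple $(D_1,\ldots,D_k)$ of finite sets *$\tau$-stable* if, for all $i,j$, some member of $C_\tau$ fits $(D_i,D_j)$ and all fitting members of maximal level correctly answer whether $D_i=D_j$. This is decidable.

At stage $t$ the sorter searches for $\tau\ge t$ and a $\tau$-stable tuple with $W_{e_i,t}\subseteq D_i\subseteq W_{e_i,\tau}$ for all $i$. It also requires that $\tau$ is at least its previous value and that each $D_i$ contains its previous value. It then guesses the partition given by equality of the sets $D_i$.

The search succeeds. For large $N$, the sets $D_i=X_i\cap\{0,\ldots,N\}$ contain the required finite sets and satisfy the same equalities as the $X_i$. Moreover, the same members of $C$ fit $(D_i,D_j)$ and $(X_i,X_j)$. So these sets qualify for all large $\tau$.

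The sorter converges correctly. For large $t$ we have $C_\tau=C$, and every member of $C$ that fits $(X_i,X_j)$ already fits $(W_{e_i,t},W_{e_j,t})$. Stability and Lemma 1 then give $D_i=D_j$ iff $X_i=X_j$.

Finally, take stages at which the first $s$ shots $P_1,\ldots,P_s$ are made. Label each node with the common set $D_i$ of the members of its block at the corresponding stage. Labels grow along edges, and two nodes of one layer are equal iff their labels are. The *rank* of a pair of nodes in one layer is the maximal level of a certificate that fits their labels and lies in the set $C_\tau$ of that stage.

Along two walks the rank never decreases. If it stays the same in some step, then a certificate of maximal level before the step still has maximal level after it. By stability, this step is not a switch. Since ranks lie in $[n]$, there are at most $n-1$ switches. Thus $(P_1,\ldots,P_s)$ is $n$-admissible. ∎

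For the converse, let $\lambda_0(n,k)$ be the greatest length of an $n$-admissible sequence that ends with the discrete partition of $[k]$.

**Theorem 2.** *Let $n\ge2$.*

1. *There is an r.e. class with an $n$-shot verifier for which, for every $k$, each $k$-sorter needs at least $\lambda(n,k)$ shots.*
2. *There is an indexed family with an $n$-shot verifier for which, for every $k$, each $k$-sorter needs at least $\lambda_0(n,k)$ shots.*

*Proof.* (1) A *component* $c$ consists of a program for a guessing procedure $G$, a number $k$, and an $n$-admissible sequence $(P_1,\ldots,P_s)$ of partitions of $[k]$. For a node $v$ of this sequence, let
$$A_c(v)=\{[c,w]:\text{there is a walk from }w\text{ to }v\},$$
where $[c,w]$ is an effective code of the pair. Then $A_c(w)\subseteq A_c(v)$ iff there is a walk from $w$ to $v$.

Uniformly in $c$, construct indices $e_1,\ldots,e_k$ that go through periods $t=1,\ldots,s$. At the start of period $t$, the index $e_i$ enumerates $A_c(t,P_t(i))$. If $t<s$, the period ends when $G(e_1,\ldots,e_k)$ guesses $P_t$, later than the guess that ended the previous period. Let $t_c$ be the last period reached, so that $W_{e_i}=A_c(t_c,P_{t_c}(i))$.

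These languages, taken over all components, form an r.e. class $\mathcal L$. If $G$ is a $k$-sorter for $\mathcal L$, then it converges to $P_{t_c}$ on $(e_1,\ldots,e_k)$. Hence $t_c=s$, and $G$ uses at least $s$ shots.

The verifier turns its index into a second text. If the two texts show different components, it guesses "no". Otherwise it makes a guess whenever the sets of numbers seen so far are exactly $A_c(v)$ and $A_c(w)$ for nodes $v,w$ of a common layer. The guess is "yes" iff $v=w$. This converges correctly, since both languages are finite and belong to layer $t_c$. The successive pairs $(v,w)$ lie on two walks, so at most $n$ shots are used.

(2) Use only those components for which $P_s$ is discrete. If period $t$ of $c$ ends at step $u$, add to the class the language $A_c(v)\cup\{[c,v,u]\}$ for each node $v$ of layer $t$. Here the *marker* $[c,v,u]$ is a new code, different from all others.

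The resulting class has one language for each pair $(c,v)$ such that the period of $v$ is reached. The set of these pairs is r.e., and membership in their languages is uniformly decidable. So the class is an indexed family. The lower bound follows as before.

The verifier acts as in (1) until one text shows a marker $[c,v,u]$. This identifies the language $N$ of that text. It then waits for the other text to show the same marker or a number outside $N$, and makes the final guess "yes" or "no" accordingly. One of these events occurs, since every other language of the component contains another marker or the code of a node in a later layer.

It remains to count the shots. The earlier guesses, if any, lie on two walks that end at the nodes of the last such guess. If the final guess is "yes", both walks extend to $v$, and the bound follows.

If the final guess is "no", it is a new shot only if the walks end in the same node. If they have been together throughout, only two shots are used. Otherwise their last switch is a meeting in a node $(t,B)$. This node has two predecessors, so $|B|\ge2$. Cut both walks there and continue them along the tracks of two different elements of $B$. Since $P_s$ is discrete, the new walks have more switches than the old ones. So the old ones had at most $n-2$ switches, and at most $n$ shots are used in total. ∎

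Since $\lambda(1,k)=1$, Theorems 1 and 2 give the following.

**Corollary 1.** *For all $n\ge1$ and $k\ge2$ we have $S(n,k)=\lambda(n,k)$. In particular, $S$ is recursive.*

We now bound $\lambda(n,k)$. The idea is that an admissible sequence has few walks, whereas a random walk through a long sequence has large entropy.

**Lemma 2.** *Consider a sequence of partitions of $[k]$, a node $v$, and a set $Q$ of nodes in the last layer. If any two walks from $v$ to $Q$ separate at most $r$ times, then there are at most $k^r$ walks from $v$ to $Q$.*

*Proof.* We use induction on $r$. Distinct walks from $v$ separate at least once, which settles $r=0$.

Let $r\ge1$. Let $\beta(w)$ be the greatest number of separations of two walks from $w$ to $Q$, and let $\beta(w)=0$ if there is no such walk. Then $\beta$ never increases along an edge, and it vanishes on the last layer. By induction we may assume $\beta(v)=r$.

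Every walk from $v$ to $Q$ uses an edge $w\to w'$ with $\beta(w)=r>\beta(w')$. Each track contains at most one such edge, so there are at most $k$ of them. For each of them there is at most one walk from $v$ to $w$, since two would give $\beta(v)\ge r+1$. By induction, there are at most $k^{r-1}$ walks from $w'$ to $Q$. ∎

**Theorem 3.** *For all $r\ge0$ and $k\ge2$,*
$$\lambda(2r+1,k)\le1+rk\log k\qquad\text{and}\qquad\lambda(2r+2,k)\le1+rk\log k+2k-2\sqrt k .$$

*Proof.* Let $(P_1,\ldots,P_s)$ be $n$-admissible with $s\ge2$. Let $\sigma$ be the sum of $\mathrm{outdeg}(v)-1$ over all nodes outside the last layer. Let $\mu$ be the sum of $\mathrm{indeg}(v)-1$ over all nodes outside the first layer. Since consecutive partitions differ,
$$s-1\le\sigma+\mu .$$
Reversing the sequence preserves admissibility and exchanges $\sigma$ and $\mu$. It therefore suffices to bound $\sigma$.

Define a random walk $Z=(Z_1,\ldots,Z_s)$. It starts in $(1,B)$ with probability $|B|/k$, and it moves from $(t,B)$ to $(t+1,B')$ with probability $|B\cap B'|/|B|$. By induction on $t$, it visits $(t,B)$ with probability $|B|/k$. Hence it uses the edge from $(t,B)$ to $(t+1,B')$ with probability $|B\cap B'|/k$.

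For $v=(t,B)$ with $t<s$, let $m_1,\ldots,m_q$ be the sizes of the nonempty parts into which $P_{t+1}$ cuts $B$, and put
$$\eta(v)=\frac1k\sum_{i=1}^q m_i\log\frac{|B|}{m_i}.$$
The chain rule gives $H(Z\mid Z_1)=\sum_v\eta(v)$. Uniting two parts of sizes $x,y\ge1$ lowers $k\eta(v)$ by
$$x\log\frac{x+y}x+y\log\frac{x+y}y\ \ge\ \log\frac{(x+y)^2}{xy}\ \ge\ 2 .$$
After $q-1$ such unions the value is $0$. Consequently,
$$\mathrm{outdeg}(v)-1\le\tfrac k2\,\eta(v).\tag{1}$$

*Case 1: $n=2r+1$.* Two walks from a common node have at most $2r$ switches, and so they separate at most $r$ times. Lemma 2 gives $H(Z\mid Z_1)\le r\log k$. By (1), $\sigma\le\frac r2k\log k$. The same holds for $\mu$, and the first bound follows.

*Case 2: $n=2r+2$.* Put $a=|P_1|$ and $b=|P_s|$. Call a node *simple* if exactly one walk leads to it from the first layer. Predecessors of simple nodes are simple. Let $Y$ be the initial part of $Z$ up to and including its first non-simple node, and let $Y=Z$ if there is none.

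The last edge of a possible value of $Y$ starts in a simple node, and so it determines that value. Thus the probabilities of the values have the form $m_y/k$ with positive integers $m_y$. Write the number of values as $k-g$, so that $g=\sum_y(m_y-1)\ge0$. Since $\log m\le m-1$ for positive integers $m$, and $m_y\le g+1$, we obtain
$$H(Y)=\log k-\frac1k\sum_ym_y\log m_y\ \ge\ \log k-\frac{g(g+1)}k.\tag{2}$$

The values of $Y$ correspond to the leaves of a forest with $a$ roots, whose inner vertices are the simple nodes outside the last layer. So these nodes contribute exactly $k-g-a$ to $\sigma$. By the chain rule, $H(Y\mid Z_1)$ is the sum of $\eta$ over these nodes. Hence $H(Z\mid Y)$ is the sum of $\eta$ over the non-simple nodes outside the last layer, and (1) gives
$$\sigma\le k-g-a+\tfrac k2H(Z\mid Y).\tag{3}$$

We estimate $H(Z\mid Y)$ in two ways. The first non-simple node of a walk has at least two predecessors. Any two walks from it can thus be extended backwards by a meeting. So they have at most $2r$ switches, and Lemma 2 gives
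$$H(Z\mid Y)\le r\log k.\tag{4}$$
Next, two walks with the same first node and the same last node have an even number of switches, hence at most $2r$. By Lemma 2, $Z$ has at most $abk^r$ values. Since $H(Z\mid Y)=H(Z)-H(Y)$, inequality (2) gives
$$H(Z\mid Y)\le r\log k+\log\frac{ab}k+\frac{g(g+1)}k.\tag{5}$$

Put $\delta=\sqrt k-\sqrt{ab}$. We claim that
$$\sigma\le\tfrac r2k\log k+k-a-\delta.\tag{6}$$
If $g\ge\delta$, this follows from (3) and (4). Otherwise $0\le g<\delta\le\sqrt k-1$. Then
$$\tfrac k2\log\tfrac{ab}k=k\log\bigl(1-\delta/\sqrt k\bigr)\le-\delta\sqrt k\qquad\text{and}\qquad\tfrac{g(g+1)}2-g\le g(\sqrt k-1)\le\delta(\sqrt k-1),$$
so (6) follows from (3) and (5).

Adding (6) to its counterpart for $\mu$ and using $a+b\ge2\sqrt{ab}$, we obtain
$$\sigma+\mu\le rk\log k+2k-a-b-2\delta\le rk\log k+2k-2\sqrt k .\qquad∎$$

To construct long sequences, put $d=\lceil\log k\rceil$ and identify $[k]$ with the $d$-bit representations of $0,\ldots,k-1$. Two of these strings are *$j$-neighbours* if they differ exactly in position $j$. Let $h(k)$ be the total number of pairs of neighbours. It equals the total number of ones in the strings, because changing a one to a zero gives a smaller number.

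The position of weight $2^i$ carries at least $(k-2^i)/2$ ones. Write $d=\log k+\theta$ with $0\le\theta<1$. As $2^\theta\le1+\theta$, we get
$$2h(k)\ge kd-2^d\ge k(\log k-1).\tag{7}$$
If $k$ is a power of 2, then $2h(k)=k\log k$.

**Proposition 2.** *For all $r\ge0$ and $0\le q\le d$,*

1. $\lambda_0(2r+1,k)\ge1+2rh(k)$;
2. $\lambda(2r+2,k)\ge1+2rh(k)+2k-2^q-2^{d-q}$;
3. $\lambda_0(2r+2,k)\ge2rh(k)+k$;
4. $\lambda(2,k)\ge1+\lfloor2k-2\sqrt k\rfloor$.

*Proof.* (1) A *round* starts from the discrete partition and treats the positions $j=1,\ldots,d$ in order. For each pair of $j$-neighbours in turn, it joins the pair in one step and splits it again in the next. A round thus has $2h(k)$ steps.

Say that two walks *differ in position $j$* if all strings in the current block of one have a 0 there and all strings in the current block of the other have a 1. This property persists while positions other than $j$ are treated.

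Suppose two walks separate while position $j$ is treated. Then they differ in position $j$. Since the pairs of $j$-neighbours are disjoint, the walks stay on their singletons until the treatment of $j$ is over. So they differ in position $j$ for the rest of the round and do not meet again in it. Hence a round contains at most two switches, and two switches must be a meeting followed by a separation. It follows that $r$ successive rounds form a $(2r+1)$-admissible sequence.

(2) Call the positions $j\le q$ *early* and the others *late*. A *row* is a maximal set of strings that agree in the early positions. A *column* is a maximal set of strings that agree in the late positions. There are $a\le2^q$ rows and $b\le2^{d-q}$ columns.

Start with the partition into rows, and reach the discrete partition by $k-a$ splits of one block into two. Perform $r$ rounds. Then reach the partition into columns by $k-b$ unions of two blocks. The length of this sequence is $1+2rh(k)+2k-a-b$.

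Suppose two walks have at least $2r+2$ switches. Then they separate in the initial part, meet and then separate in every round, and meet in the final part. After the initial part they are on different strings of one row, so they differ in a late position. If they differ in a late position at the start of a round, then their meeting, and hence their separation, occurs while a late position is treated. So they again differ in a late position at the end of that round. After the last round they are therefore in different columns and cannot meet. This contradiction shows that the sequence is $(2r+2)$-admissible.

(3) Take $q=0$ in the last construction. Then $a=1$, and the partition into columns is discrete.

(4) Let $m=\lceil2\sqrt k\rceil$. Since $\lfloor m/2\rfloor\lceil m/2\rceil\ge k$, the elements of $[k]$ can be placed in distinct cells of an array with $m$ rows and columns in total. Split the rows and then form the columns as in (2), with no rounds in between. This takes at least $2k-m$ steps. Distinct elements of a row lie in distinct columns, so the sequence is 2-admissible. ∎

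We can now state the main result.

**Theorem 4.** *For all $r\ge0$ and $k\ge2$,*
$$1+rk(\log k-1)\ \le\ S(2r+1,k)\ \le\ 1+rk\log k,$$
$$1+rk(\log k-1)+2k-3\sqrt k\ \le\ S(2r+2,k)\ \le\ 1+rk\log k+2k-2\sqrt k .$$
*The first upper bound is attained if $k$ is a power of 2, and the second if $k$ is a power of 4. Moreover, $S(2,k)=1+\lfloor2k-2\sqrt k\rfloor$ for every $k$.*

*Proof.* Combine Corollary 1, Theorem 3, Proposition 2 and (7). In Proposition 2(2) take $q=\lfloor d/2\rfloor$. Since $2^{d-1}<k$, we have $2^q+2^{d-q}\le3\sqrt k$. If $k$ is a power of 4, this sum equals $2\sqrt k$. ∎

**Remark.** By Theorem 2(1), the worst case is unchanged if the class must be r.e. and have an $n$-shot verifier. By Theorem 2(2), the assertions for odd $n$ also hold for indexed families. For $n=2r+2$, some indexed family needs at least $rk(\log k-1)+k$ shots, so the leading term is again the same when $r\geq 1$.

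We turn to the help that sorters give to learners. The next theorem is Theorem 1 of [6] when $k=2$. Its proof uses the Nonspeedup Theorem (see Beigel, Gasarch, Gill and Owings [3]), which states the following. A set $A$ is recursive if, for some $m\ge1$, one can enumerate from any $x_1,\ldots,x_m$ at most $m$ vectors that include $(A(x_1),\ldots,A(x_m))$.

**Theorem 5.** *If an r.e. class has a $\lfloor k/2\rfloor$-shot $k$-sorter for some $k\ge2$, then it is finitely learnable and has a 1-shot $k'$-sorter for every $k'$.*

*Proof.* Let $\mathcal L=\{L_0,L_1,\ldots\}$ and $m=\lfloor k/2\rfloor$. Repeating an input if $k$ is odd, we obtain an $m$-shot procedure $G$ that compares $m$ pairs of indices at once and guesses vectors of $m$ answers. By the Nonspeedup Theorem, the relation $L_i=L_j$ is recursive.

A finite set $D\subseteq L_i$ *isolates* $L_i$ if no other member of $\mathcal L$ contains it. A *$q$-search* is an algorithm with the following behaviour on every input $(i_1,\ldots,i_q)$. It successively outputs finite sets $D_1\subseteq L_{i_1},\ldots,D_p\subseteq L_{i_p}$ for some $p\in[q]$, and the last of them isolates $L_{i_p}$. It need not halt.

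We first construct an $m$-search. Run $G$ on $m$ pairs, where pair $p$ consists of a fixed index of $L_{i_p}$ and an index $u_p$ that initially copies $L_{i_p}$. In stage $p=1,\ldots,m$, wait until $G$ answers "no" for exactly the first $p-1$ pairs. This happens by the argument for (∗). Output the set $D_p$ enumerated by $u_p$ so far. Suspend all copying and search for $L_j\neq L_{i_p}$ with $D_p\subseteq L_j$. If one is found, resume with $u_p$ copying $L_j$, and go to the next stage.

If all $m$ searches succeed, the copying continues forever, and $G$ needs an $(m+1)$-th shot. So some search fails, and its set $D_p$ isolates $L_{i_p}$.

Now let $q$ be least such that a $q$-search exists, and suppose $q>1$. If there is an $i$ such that no input with $i_q=i$ produces $q$ sets, then fixing $i_q=i$ yields a $(q-1)$-search. Otherwise, given $i$, we can dovetail over all $(i_1,\ldots,i_{q-1})$ until a $q$-th set is produced on $(i_1,\ldots,i_{q-1},i)$. This set isolates $L_i$, which yields a 1-search. Both cases contradict the choice of $q$.

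So a set $D(i)$ isolating $L_i$ can be computed from $i$. A finite learner waits until some $D(i)$ has appeared in the text and conjectures $L_i$. A 1-shot sorter identifies each of its inputs in the same way and then decides the equalities. ∎

For $k=2$, the next theorem consists of Theorems 7 and 9 of [6]. The proof of its second part extends that of Proposition 6 there.

**Theorem 6.** *Let $\mathcal L=\{L_0,L_1,\ldots\}$ be an indexed family and let $k\ge2$.*

1. *If $\mathcal L$ has a $k$-shot $k$-sorter, then it is ConsvEx learnable.*
2. *If $\mathcal L$ has a $(2k-1)$-shot $k$-sorter, then it is Ex learnable.*

*Proof.* (1) By Example 1, no member of $\mathcal L$ properly contains another. After $t$ data, conjecture the first $L_i$ with $i\le t$ that contains them, and output "?" if there is none. This learner is conservative, and it eventually discards every wrong candidate.

(2) For all $i,j$ with $L_j\ne L_i$, which is an r.e. condition, construct $k$ indices as follows.

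In the *first part*, all indices start by copying $L_j$ and are moved one at a time to $L_i$, as in Example 1. The construction is abandoned if the index to be moved has enumerated a number outside $L_i$. If this part is completed, the sorter has used at least $k+1$ shots, the last being the partition with one block. By (∗), it is completed whenever $L_j\subsetneq L_i$.

The *second part* has stages $p=1,\ldots,k-1$. Record the finite subset of $L_i$ that index $p$ has enumerated. Suspend all copying and search for a member of $\mathcal L$ other than $L_i$ that contains this set. If one is found, resume with index $p$ copying it, and wait for a new guess in which $\{p+1,\ldots,k\}$ is a block. This wait ends by (∗). After the last stage the copying continues forever.

If all $k-1$ searches succeeded, the sorter would use at least $2k$ shots. So one of the recorded sets isolates $L_i$.

To enumerate a tell-tale for $L_i$, search for a $j$ whose first part is completed, and enumerate the union of the sets recorded for the first $j$ found. If a $j$ is found, this union is finite and isolates $L_i$. If none is found, then $L_i$ has no proper subset in $\mathcal L$, and the empty set is a tell-tale. Angluin's theorem now applies. ∎

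None of the three bounds can be relaxed. The first and third families below are variants of those in Theorems 15 and 13 of [6].

**Theorem 7.** *There are indexed families $\mathcal A,\mathcal B,\mathcal C$ such that, for every $k\ge2$,*

1. *$\mathcal A$ has a $(\lfloor k/2\rfloor+1)$-shot $k$-sorter but is not finitely learnable;*
2. *$\mathcal B$ has a $(k+1)$-shot $k$-sorter but is not ConsvEx learnable;*
3. *$\mathcal C$ has a $2k$-shot $k$-sorter but is not BC learnable.*

*Proof.* (1) For $x\notin K$, let $\mathcal A$ contain $\{\langle x,0\rangle\}$. If $x$ enters $K$ at step $u$, let it contain $\{\langle x,0\rangle,\langle x,2u+1\rangle\}$ and $\{\langle x,0\rangle,\langle x,2u+2\rangle\}$ instead. With two indices for each $x$, this is an indexed family.

The sorter first groups its inputs by $x$. When the $x$ of a group appears in $K$, it waits for the languages of the whole group and refines the group once. Only groups with at least two inputs can cause a new shot, and there are at most $\lfloor k/2\rfloor$ of them.

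A finite learner would output an index on the text $\langle x,0\rangle,\langle x,0\rangle,\ldots$ iff $x\notin K$. This would make the complement of $K$ r.e.

(2) By Theorem 12 of [6], some indexed family has a 2-shot standardiser and is not conservatively learnable. Apply Proposition 1 to it.

(3) Divide $\mathbb N$ into consecutive intervals $I_0,I_1,\ldots$ with $|I_m|=m+1$. For all $e<m$, enumerate $W_e$ one element at a time. At the first moment, if any, at which exactly one $x\in I_m$ has $2x$ not yet enumerated, *cancel* this $x$. Every interval retains an uncancelled element.

Let $E$ be the set of even numbers. Put $L_x=E\setminus\{2x\}$ if $x$ is never cancelled. If $x$ is first cancelled at step $u$, put
$$L_x=\{2y:y\le u,\ y\ne x\}\cup\{2\langle x,u\rangle+1\},$$
and call the odd element its *marker*. Then $\mathcal C=\{E\}\cup\{L_x:x\in\mathbb N\}$ is an indexed family. The language $E$ has no tell-tale, so $\mathcal C$ is not BC learnable. Note that if $W_e=L_x$ for an uncancelled $x\in I_m$, then $m\le e$.

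Given $k$ inputs with maximum $e$, let $J=I_0\cup\cdots\cup I_e$. An input that has enumerated a marker is *closed*, and its state is "closed with this marker". Otherwise its state is "missing $x$" if $x$ is the only element of $J$ with $2x$ not yet enumerated, and "full" if there is no such element. Every input eventually has a state and then changes it at most twice. By the choice of $J$, two inputs have the same final state iff their languages are equal.

The sorter guesses the partition by states, but only at moments when the following two conditions hold:

- every input has a state;
- for every marker seen so far, each input has enumerated that marker or a number outside the language of that marker.

These conditions hold from some time on, since no member of $\mathcal C$ is a proper subset of a finite member. So the sorter converges correctly.

Suppose it changes its guess $2k$ times. Then every input changes its state twice, and each change of guess accounts for exactly one change of state. The last change of guess is therefore caused by one input becoming closed, all others having been closed at the previous guess. At that previous guess, this input had already enumerated a number outside each of their languages. So it forms a singleton block both before and after, and the partition does not change. This contradiction shows that at most $2k$ shots are used. ∎

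## 5. Conclusions and Open Problems

A bound on the shots for two indices constrains $k$ indices far more than pairwise comparison suggests. The worst-case cost of sorting equals the greatest length of an admissible sequence of partitions, and this length is $\lfloor(n-1)/2\rfloor\,k\log k+O(nk)$. For indexed families, the numbers of shots that guarantee finite, conservative and explanatory learnability have been determined for every $k$.

Three questions remain. First, for $n\ge3$ the closed formulas have been proved exact only when $k$ is a power of 2 or 4, according to the parity of $n$. Is there a closed formula for all $k$? Second, for even $n$ our lower bound for indexed families falls short of the general upper bound by a term linear in $k$. Are indexed families really easier to sort in this case? Third, Theorem 5 shows that the cost of sorting an individual r.e. class is either always 1 or always greater than $k/2$. Which rates of growth between $k$ and $k\log k$ occur?
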